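# No Leading-Order Compression Penalty for Lipschitz Risks: Error Feedback with Random Projections and Outer Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

On nonsmooth convex problems, error feedback (EF) with an $\alpha$-contractive compressor has an error bound of order $1/\sqrt{\alpha T}$ after $T$ rounds. This is known to be tight for zero-respecting methods with worst-case compressors. At this rate, shorter messages are paid for in full by extra rounds.

We show that the penalty can be removed from the leading term. Our method combines EF, a shared uniformly random projection of rank $\alpha d$, randomized smoothing, and an outer momentum step that overcorrects for the unsent residual. Let $M$ arbitrarily heterogeneous workers each draw $H$ fresh samples per round, with gradient variance at most $\sigma^2$. For a convex $G$-Lipschitz population risk and initial distance $D$, the excess risk is
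$$O\Big(\frac{GD}{\sqrt T}+\frac{\sigma D}{\sqrt{MHT}}+\frac{GD}{\alpha T}\Big).$$
For $d\ge GD/\epsilon$, accuracy $\epsilon$ therefore takes $O(d\,GD/\epsilon)$ transmitted values per worker, at the sample cost of uncompressed minibatch SGD. When $\sigma^2\ge MG^2$ and $M$ and $d$ are large, we prove that every method with this sample cost and a data-independent schedule of dense exchanges needs $\Omega(d(GD/\epsilon)^2/\log M)$ values. This includes DiLoCo with any inner and outer optimizers.

For nonconvex Lipschitz risks that are bounded below, the same mechanism finds a $(\delta,\epsilon)$-Goldstein stationary point with constant probability. It keeps the $O(\delta^{-1}\epsilon^{-3})$ sample bound and, in high dimension, sends $O(d\,\delta^{-1}\epsilon^{-3/2})$ values.

## 1 Introduction

Distributed training can save bandwidth by communicating less often or by sending shorter messages. DiLoCo [6] takes the first route. Error feedback [18, 19] takes the second, storing the unsent part of each update for later rounds. Recent systems combine the two [16].

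Liang et al. [13] ask what this does to test error. For smooth convex losses, they give conditions under which DiLoCo with EF has the uncompressed excess risk $O((MHT)^{-1/2})$. They leave momentum and nonconvex losses open.

Smoothness is central to guarantees of this kind, because it makes the cost of a buffer quadratic in its size. Without smoothness the cost is linear, and the bound becomes $GD/\sqrt{\alpha T}$ [11, 10]. Reaching accuracy $\epsilon$ then takes $\alpha dT\asymp d(GD/\epsilon)^2$ values whatever the compression level. A matching lower bound for worst-case compressors [10] suggests that nothing can be gained.

*Without smoothness, can compression reduce total communication at no statistical cost, and can it do better than communicating less often?*

We answer both questions positively for one specific compressor. Standard EF evaluates gradients at a model that lags behind the virtual iterate by one buffer. We steer the model toward a point that leads the virtual iterate by one buffer. This reverses the sign of the gradient–buffer cross term, so the transmitted energy enters the analysis as a gain.

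The server does not know the buffer and must estimate it from the latest message. Under a uniformly random projection, the estimation error is spread over all directions, and its cost depends on the *average* curvature of the risk. Smoothing a Lipschitz function at radius $r$ gives average curvature $O(G/r)$ in every dimension. Momentum scales the error down until the gain covers this cost.

Table 1 summarizes the comparison. All results use fresh samples and shared randomness.

- **Compression by a factor $\sqrt T$ is free for convex Lipschitz risks** (Section 4.2). Theorem 4.4 replaces $GD/\sqrt{\alpha T}$ by $GD/\sqrt T+GD/(\alpha T)$. It keeps the linear speedup in the noise term, compresses both directions, and needs no heterogeneity bound. For smooth convex risks, Theorem 4.7 gives a compression term governed by the mean Hessian eigenvalue.
- **Short messages beat infrequent dense ones** (Section 4.3). In high dimension, any scheduled method that improves on the single-worker sample bound by a large constant factor needs $\Omega((GD/\epsilon)^2/\log M)$ rounds. Our total payload equals that of $O(GD/\epsilon)$ dense rounds.
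- **The gain extends to nonconvex Lipschitz risks** (Section 4.4). For risks bounded below and $d\ge(G/\epsilon)^{3/2}$, messages can be shortened by a factor of order $(G/\epsilon)^{3/2}$ without changing the order of the sample bound for Goldstein stationarity.

**Table 1:** Cost per worker of reaching accuracy $\epsilon$, up to constants.

| Method | Samples | Transmitted values |
|---|---|---|
| *Convex, Lipschitz* | | |
| Minibatch SGD | $Q^2+V/M$ | $dQ^2$ |
| EF with $\sigma=0$ [11, 10]* | $Q^2/\alpha$ | $dQ^2$ |
| Accelerated smoothing [7, 17]* | $d^{1/4}Q+(Q^2+V)/M$ | $d^{5/4}Q$ |
| Communication sliding [12]* | $Q^2+V$ | $dQ$ |
| **Corollary 4.10** | $Q^2+V/M$ | $dQ+Q^2$ |
| *Nonconvex, Lipschitz* | | |
| Minibatch version of [4] | $K(G^2+\sigma^2/M)/\epsilon^2$ | $dK(G/\epsilon)^2$ |
| **Theorem 4.12**† | $K(G^2+\sigma^2/M)/\epsilon^2$ | $dK(G/\epsilon)^{1/2}$ |

Here $Q=GD/\epsilon$, $V=\sigma^2D^2/\epsilon^2$ and $K=\Delta/(\delta\epsilon)$, with $\Delta$ as in Theorem 4.12. \*Each local risk is $G$-Lipschitz; network-dependent factors are omitted. †For $d\ge(G/\epsilon)^{3/2}$.

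## 2 Related work

**Compression and error feedback.** The virtual-iterate analysis comes from [19, 11], and [11] gives the nonsmooth rate $GD/\sqrt{\alpha T}$. Islamov et al. [10] extend it to distributed constrained problems and prove a matching lower bound. Yang et al. [23] treat the online problem. These lower bounds allow a worst-case compressor, so they do not cover our setting. Nor do the information-theoretic bounds of [1], in which each gradient passes through the channel once and no residual is kept.

For smooth problems, Gao et al. [9] combine EF with acceleration. A double-momentum method [5] targets the leading-order penalty of unbiased compressors. The fact that a shared linear compressor commutes with worker averaging is used in [20]. CORE [24] shows that shared random sketches give communication bounds in terms of the Hessian trace for smooth objectives. It is the closest precedent for our use of average curvature.

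**Infrequent communication.** Sliding and primal–dual methods [12, 17] solve nonsmooth problems in $O(GD/\epsilon)$ dense rounds, but have no linear speedup in the noise term. Accelerated randomized smoothing [7] has this speedup, with a round count that grows with $d$. See [2] for further dimension-dependent bounds on parallel depth. Woodworth et al. [21] determine the round complexity of smooth problems. Our lower bound adapts their rare-success oracle to Nemirovski's function [14], in the framework of [22].

**Momentum and conversions.** Our convex outer step is primal averaging [15, 3]. Our nonconvex outer step uses the random point on a segment from [4] and the damping from [25], with the stationarity criterion of [26]. Extrapolating a sketched update by a factor $1/\alpha$ is familiar from accelerated coordinate descent [8].

The new ingredients are the reflected buffer and its energy identity, and a curvature estimate for random projections that needs only a nuclear-norm bound on the Hessian.

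## 3 Preliminaries

We define the learning problem, the algorithm, and the class of methods used for comparison.

### 3.1 Problem formulation

Worker $m\in[M]$ draws independent samples from a distribution $\mathcal D_m$. The population risk is
$$F(x)=\frac1M\sum_{m=1}^M\mathbb E_{\xi\sim\mathcal D_m}f(x;\xi),\qquad x\in\mathbb R^d .$$
An oracle call at $x$ returns a stochastic gradient $g(x;\xi)$ for a fresh sample. Each worker makes $H$ calls in each of $T$ rounds, so it uses $N=HT$ samples, once each. All nodes share a data-independent random seed.

### 3.2 Algorithm

Fix $k\in[d]$ and put $\alpha=k/d$. The compressor in round $t$ is the orthogonal projection $P_t$ onto a uniformly random $k$-dimensional subspace, common to all nodes. It is $\alpha$-contractive, since $\mathbb E\|x-P_tx\|^2=(1-\alpha)\|x\|^2$. A projected vector is sent as its $k$ coordinates in a shared orthonormal basis.

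For smoothing, fix a $C^\infty$ radial probability density $\kappa$ supported in the unit ball. We require it to be nonincreasing in the radius and constant on the ball of radius $1/2$. The shared draws $P_t$, $z_t\sim\kappa$ and $s_t\sim\mathrm{Unif}[0,1]$ are mutually independent.

**Algorithm 1: Reflected error feedback**

**Require:** $x_0$, rank $k$, radius $r\ge0$, stepsizes $\eta_t$, damping $\beta\in(0,1]$.

Set $e_1^{(m)}=0$. Set $w_1=y_1=x_0$ in *convex mode* and $w_1=y_1=0$ in *nonconvex mode*.

**For** $t=1,\dots,T$:

1. Every node takes the outer step.
   - Convex mode: $x_t=q_t=x_{t-1}+\frac{2}{t+1}(y_t-x_{t-1})$.
   - Nonconvex mode: $x_t=x_{t-1}+y_t$ and $q_t=x_{t-1}+s_ty_t$.
2. Worker $m$ averages $H$ oracle calls at $q_t+rz_t$ to obtain $g_t^{(m)}$. It computes
$$p_t^{(m)}=e_t^{(m)}+\eta_tg_t^{(m)},\qquad u_t^{(m)}=P_tp_t^{(m)},\qquad e_{t+1}^{(m)}=\beta\big(p_t^{(m)}-u_t^{(m)}\big),$$
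and sends $u_t^{(m)}$.
3. The server broadcasts $u_t=\frac1M\sum_mu_t^{(m)}$.
4. Every node sets
$$w_{t+1}=\beta(w_t-u_t),\qquad y_{t+1}=w_{t+1}-2\beta\,\frac{1-\alpha}{\alpha}\,u_t .$$

Each worker sends $kT$ values and receives $kT$ values. Symbols without a worker index denote worker averages.

To interpret step 4, take $\beta=1$. Then $w_t$ follows the usual EF update, and $v_t=w_t-e_t$ is the virtual iterate. The vector $\frac{1-\alpha}{\alpha}u_t$ has the same conditional mean as $e_{t+1}$. Thus $y_t$ estimates $w_t-2e_t$, the reflection of $w_t$ through $v_t$.

### 3.3 Rounds and stationarity

**Definition 3.1 ($R$-round method).** At each time $1,\dots,N$, every worker makes one oracle call. After at most $R$ of these times, the workers pool everything they have seen. The schedule is fixed or determined by the seed. A query may be any measurable function of the seed, the pooled information and the worker's own earlier answers. The output may be any measurable function of the seed and all answers.

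This class contains minibatch SGD, local SGD, and DiLoCo with arbitrary optimizers, when they run on fresh samples.

**Definition 3.2 (Goldstein stationarity).** Let $\partial_\delta F(x)$ be the closed convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$. The point $x$ is $(\delta,\epsilon)$-stationary if $\partial_\delta F(x)$ contains a vector of norm at most $\epsilon$.

## 4 Main results

Section 4.1 lists the assumptions. Sections 4.2–4.4 give the convex guarantees, the separation from dense communication, and the nonconvex guarantee. Appendix A contains the lemmas and Appendix B the proofs.

### 4.1 Assumptions

**Assumption 4.1 (Stochastic gradients).** For almost every $x$,
$$\frac1M\sum_m\mathbb E_{\xi\sim\mathcal D_m}g(x;\xi)=\nabla F(x),\qquad \mathbb E_{\xi\sim\mathcal D_m}\big\|g(x;\xi)-\mathbb E_{\xi'\sim\mathcal D_m}g(x;\xi')\big\|^2\le\sigma^2\quad(m\in[M]).$$
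When $r=0$, we require this for every $x$.

**Assumption 4.2 (Lipschitz risk).** $F$ is $G$-Lipschitz on $\mathbb R^d$. We write $\Gamma^2=G^2+\sigma^2/(MH)$.

*Remark 4.3 (Scope of the assumptions).* Regularity is imposed on the average risk only. Local risks may differ arbitrarily, and sample losses need not be convex or smooth.

### 4.2 Excess risk for convex problems

**Theorem 4.4 (Convex Lipschitz risk).** *Suppose Assumptions 4.1 and 4.2 hold and $F$ is convex. Let $\|x_0-x^\star\|\le D$. Run Algorithm 1 in convex mode with*
$$\beta=1,\qquad r=\frac{12D}{\alpha T},\qquad \eta_t=\eta t,\qquad \eta=\min\Big\{\frac{D}{\Gamma T^{3/2}},\ \frac{\alpha D}{11GT}\Big\}.$$
*Then*
$$\mathbb EF(x_T)-F(x^\star)\le\underbrace{\frac{2GD}{\sqrt T}+\frac{2\sigma D}{\sqrt{MHT}}}_{\text{uncompressed}}+\underbrace{\frac{23\,GD}{\alpha T}}_{\text{compression}}.$$

*Remark 4.5 (Free compression).* For $\alpha\ge T^{-1/2}$, the bound has the order of uncompressed minibatch SGD. The last term equals $23GD\,d/(kT)$. It is inversely proportional to the total payload, whereas the earlier bound $GD/\sqrt{\alpha T}$ is inversely proportional to its square root.

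The result does not depend on sending exact real numbers.

**Proposition 4.6 (Finite precision).** *In the setting of Theorem 4.4, suppose also that $\|g(x;\xi)\|\le G_\infty$, where $G_\infty\ge G$. Let each worker round its $k$ values, randomly and without bias, to adjacent multiples of $D/(dT)^2$, and update its buffer with the unrounded projection. Then the bound of Theorem 4.4 at most doubles. Each value, in either direction, takes $O(\log(2dTMG_\infty/G))$ bits.*

For smooth risks, the smoothing step can be dropped.

**Theorem 4.7 (Smooth convex risk).** *Suppose Assumption 4.1 holds and $F$ is convex and $C^2$, with $\nabla^2F\preceq LI$ and $\operatorname{tr}\nabla^2F\le d\bar L$ everywhere. Let $x^\star$ be a minimizer with $\|x_0-x^\star\|\le D$. Run convex mode with $\beta=1$, $r=0$, $\eta_t=\eta t$ and*
$$\eta=\min\Big\{\frac{D\sqrt{MH}}{\sigma T^{3/2}},\ \frac1{2LT},\ \frac{\alpha^2}{64\bar L}\Big\}.$$
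*Then*
$$\mathbb EF(x_T)-F(x^\star)\le\frac{2\sigma D}{\sqrt{MHT}}+\frac{2LD^2}{T}+\frac{64\bar LD^2}{\alpha^2T^2}.$$

*Remark 4.8 (Comparison with DiLoCo-EF).* For fixed problem constants, the rate $O((MHT)^{-1/2})$ holds once $T\gtrsim MH+(MH)^{1/3}\alpha^{-4/3}$. For small $\alpha$, the condition in [13] includes $T\gtrsim(MH)^3\alpha^{-4}$, together with interpolation and bounded heterogeneity. The settings differ: [13] allows every contractive compressor, local steps and reuse of data.

One can always take $\bar L\le L$, and it can be much smaller. For binary logistic regression with features of norm at most one, $\bar L=1/(4d)$ is valid. The compression term is then at most $\epsilon$ once $kT\ge4D\sqrt{d/\epsilon}$.

### 4.3 Separation from dense communication

We next show that a linear speedup requires many rounds, however large the messages are.

**Theorem 4.9 (Round lower bound).** *Fix $G,D>0$, $\sigma\ge0$ and integers $M,N\ge1$, $R\ge0$. Put*
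$$J=\Big\lceil(R+1)\log_2M+\frac{2G^2N}{G^2+\sigma^2}+2\Big\rceil,$$
*and let $d\ge2049J^4\ln(16MNJ)$. There is a distribution over problems, depending only on these parameters, with the following properties. Each problem has identical workers and convex sample losses, satisfies Assumptions 4.1 and 4.2, and has a minimizer of norm at most $D$. The output $\hat x$ of every $R$-round method satisfies*
$$\mathbb E\big[F(\hat x)-\min F\big]\ge\frac{GD}{16\sqrt J}.$$

**Corollary 4.10 (Short messages versus infrequent messages).** *Let $Q=GD/\epsilon\ge40$. Consider convex problems that satisfy Assumptions 4.1 and 4.2 and have a minimizer within distance $D$ of $x_0$.*

*(i) Algorithm 1 reaches expected excess risk $\epsilon$ with at most $33(G^2+\sigma^2/M)D^2/\epsilon^2$ samples per worker. Each worker sends, and receives, at most $46dQ+33Q^2$ values.*

*(ii) Let $M\ge2$, $N\le(G^2+\sigma^2)D^2/(2000\epsilon^2)$ and $d\ge Q^8\ln(MNQ)$. Every $R$-round method that reaches expected excess risk $\epsilon$ on all these problems has*
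$$R+1\ge\frac{Q^2}{1000\log_2M}.$$

When $\sigma^2\ge MG^2$ and $M$ exceeds a universal constant, the sample count in (i) lies in the range of (ii). A method with that sample count that sends $d$ values per round must then send $\Omega(dQ^2/\log M)$ values as $Q$ grows. Algorithm 1 sends $O(dQ)$.

*Remark 4.11 (The contraction factor does not determine the penalty).* Consider the compressor that sends everything with probability $\alpha$ and nothing otherwise, using a shared coin. It has the same contraction factor and expected payload as $P_t$. With probability at least $1/2$, it permits at most $\lceil2\alpha T\rceil$ rounds.

Take $T^{-1/2}\le\alpha\le1/2$, $H=1$, $M=\lceil1/\alpha\rceil$ and $\sigma^2=MG^2$. In high dimension, Theorem 4.9 gives error $\Omega\big(GD/\sqrt{\alpha T\log(2/\alpha)}\big)$ for every method that communicates through this compressor. Theorem 4.4 gives $O(GD/\sqrt T)$. So no analysis based on contractivity alone can prove Theorem 4.4.

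### 4.4 Nonconvex problems

**Theorem 4.12 (Nonconvex Lipschitz risk).** *Suppose Assumptions 4.1 and 4.2 hold and $F$ is bounded below. Let $\delta>0$, $0<\epsilon\le G$ and $\Delta\ge F(x_0)-\inf F+G\delta/2$. Put*
$$n=\Big\lceil\max\Big\{\frac{648\,\Gamma^2}{\epsilon^2},\ \frac{12}{\alpha}\sqrt{\frac G\epsilon}\Big\}\Big\rceil,\qquad T=\Big\lceil\frac{648\,n\Delta}{\delta\epsilon}\Big\rceil .$$
*Run Algorithm 1 in nonconvex mode with $\beta=n/(n+1)$, $r=\delta/2$ and $\eta_t=\eta=\delta/(\epsilon n^2)$. Draw $j$ uniformly from $\{0,\dots,T-n\}$, independently of the run. Then $x_j$ is $(\delta,\epsilon)$-stationary for $F$ with probability at least $7/9$.*

*Remark 4.13 (Nonconvex communication).* Choose $H=\max\{1,\lceil\sigma^2/(MG^2)\rceil\}$ and $k=\lceil d(\epsilon/G)^{3/2}\rceil$. For $d\ge(G/\epsilon)^{3/2}$, this gives
$$HT=O\Big(\frac{\Delta(G^2+\sigma^2/M)}{\delta\epsilon^3}\Big),\qquad kT=O\Big(\frac{d\,\Delta\sqrt G}{\delta\epsilon^{3/2}}\Big).$$
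The sample count has the order obtained without compression in [4], whose dense implementation sends $O(d\Delta G^2\delta^{-1}\epsilon^{-3})$ values.

## 5 Conclusion

With fresh samples and a shared random projection, EF and outer momentum move the cost of compression into a lower-order term for Lipschitz risks, convex or not. In the high-dimensional, noise-dominated convex regime with many workers, the resulting payload is polynomially smaller than that of any scheduled dense method with the same sample budget.

Several questions remain. We do not prove that the term $GD/(\alpha T)$ is optimal among all protocols. The method reduces payload but not the number of rounds. Uniform projections cost more computation than coordinate sampling, and our curvature lemma does not cover fast structured transforms. Generalization under repeated passes over the data, the setting of [13], is also open for this method.

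## A Technical lemmas

### A.1 Average curvature

A function $\varphi\in C^2(\mathbb R^d)$ has *average curvature at most $\bar L$* if $\|\nabla^2\varphi(x)\|_*\le d\bar L$ for all $x$, where $\|\cdot\|_*$ is the nuclear norm. For convex $\varphi$, this norm is the trace.

**Lemma A.1 (Smoothing).** *Let $F$ be $G$-Lipschitz, $r>0$, and $F_r(x)=\mathbb E_{z\sim\kappa}F(x+rz)$. Then $F_r$ is $C^\infty$ and has average curvature at most $2G/r$. Moreover,*
$$\nabla F_r(x)=\mathbb E\nabla F(x+rz),\qquad \inf F\le F_r\le F+Gr.$$
*If $F$ is convex, then $F_r$ is convex and $F_r\ge F$.*

*Proof.* All claims except the curvature bound are standard properties of convolution with a centered smooth density. Differentiating the density gives
$$\nabla^2F_r(x)=-\frac1r\int\nabla F(x+rz)\,\nabla\kappa(z)^\top dz .$$
The integrand has nuclear norm at most $G\|\nabla\kappa(z)\|$. The gradient $\nabla\kappa$ vanishes on $\|z\|\le1/2$ and points toward the origin elsewhere. Hence $\|\nabla\kappa(z)\|\le-2\langle z,\nabla\kappa(z)\rangle$. Integration by parts gives $-\int\langle z,\nabla\kappa\rangle\,dz=d$, so $\|\nabla^2F_r\|_*\le2Gd/r$. ∎

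The next lemma controls the error of the server's estimate. The Hessian along the perturbation depends on the perturbation itself, so a covariance computation is not enough.

**Lemma A.2 (Random projections see average curvature).** *Let $\varphi$ have average curvature at most $\bar L$. Fix $x,p\in\mathbb R^d$ and $s\ge0$. Let $P$ be a uniformly random orthogonal projection of rank $k=\alpha d$, and put $\nu=p-Pp/\alpha$. Then*
$$\mathbb E\langle\nabla\varphi(x+s\nu),\nu\rangle\le\frac{4s\bar L}{\alpha}\|p\|^2 .$$

*Proof.* Since $\mathbb E\nu=0$, the claim is immediate if $s=0$, $p=0$ or $k=d$. Otherwise $d\ge2$, and by rescaling we may assume $\|p\|=1$. Put $\Lambda=d\bar L$.

*Decomposition.* The variable $\rho=\langle p,Pp\rangle=\|Pp\|^2$ has the law $\mathrm{Beta}(k/2,(d-k)/2)$. Its mean is $\alpha$ and its variance is $2\alpha(1-\alpha)/(d+2)$. The law of $Pp$ is invariant under orthogonal maps that fix $p$. Therefore
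$$s\nu=ap+b\theta,\qquad a=s\Big(1-\frac\rho\alpha\Big),\qquad b=\frac s\alpha\sqrt{\rho(1-\rho)},$$
where $\theta$ is uniform on the unit sphere of $p^\perp$ and independent of $\rho$. The moments are
$$\mathbb Ea=0,\qquad \mathbb Ea^2=s^2\,\frac{1-\alpha}{\alpha}\,\frac2{d+2},\qquad \mathbb Eb^2=s^2\,\frac{1-\alpha}{\alpha}\,\frac d{d+2}.\tag{1}$$

Define $\psi(a,b)=\mathbb E_\theta\varphi(x+ap+b\theta)$, and denote partial derivatives by subscripts. Then
$$s\,\mathbb E\langle\nabla\varphi(x+s\nu),\nu\rangle=\mathbb E\big[a\psi_a(a,b)+b\psi_b(a,b)\big].\tag{2}$$

*The orthogonal direction.* Apply the divergence theorem in the hyperplane $x+ap+p^\perp$. It shows that $\psi_b(a,b)$ equals $b/(d-1)$ times the mean of the hyperplane Laplacian of $\varphi$ over the ball of radius $b$ centered at $x+ap$. That Laplacian is $\operatorname{tr}[(I-pp^\top)\nabla^2\varphi]$, which has absolute value at most $\Lambda$. Thus, for all $a\in\mathbb R$ and $b\ge0$,
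$$|\psi_b(a,b)|\le\frac{\Lambda b}{d-1},\qquad|\psi(a,b)-\psi(a,0)|\le\frac{\Lambda b^2}{2(d-1)}.\tag{3}$$

*The parallel direction.* We have $|\psi_{aa}|\le\Lambda$. Use Taylor's formula in $a$, then (3) twice, then Taylor's formula again:
$$\begin{aligned}
a\psi_a(a,b)&\le\psi(a,b)-\psi(0,b)+\tfrac12\Lambda a^2\\
&\le\psi(a,0)-\psi(0,0)+\frac{\Lambda b^2}{d-1}+\tfrac12\Lambda a^2\\
&\le a\psi_a(0,0)+\frac{\Lambda b^2}{d-1}+\Lambda a^2 .
\end{aligned}$$

The first term in the last line has mean zero. By (1) and (3), the right side of (2) is at most
$$\Lambda\Big(\mathbb Ea^2+\frac{2\,\mathbb Eb^2}{d-1}\Big)=\Lambda s^2\,\frac{1-\alpha}{\alpha}\cdot\frac{2(2d-1)}{(d+2)(d-1)}\le\frac{4\Lambda s^2}{\alpha d},$$
where the last step uses $d\ge2$. Divide by $s$. ∎

### A.2 The reflected buffer

Since all workers use the same linear map $P_t$, the worker averages obey
$$p_t=e_t+\eta_tg_t,\qquad u_t=P_tp_t,\qquad e_{t+1}=\beta(p_t-u_t).$$
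Define
$$v_t=w_t-e_t,\qquad \hat y_t=v_t-e_t,\qquad \nu_t=p_t-u_t/\alpha,$$
with $u_0=\nu_0=0$. Let $\varphi=F_r$, where $F_0=F$.

Let $\mathcal F_t$ be the history up to the choice of $q_t$. Let $\mathcal G_t$ also contain $z_t$ and the samples of round $t$, but not $P_t$. Then $\hat y_t$ is $\mathcal F_t$-measurable and $p_t$ is $\mathcal G_t$-measurable. Assumption 4.1 gives
$$\mathbb E[g_t\mid\mathcal F_t]=\nabla\varphi(q_t),\qquad\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le\mathbb E_z\|\nabla F(q_t+rz)\|^2+\frac{\sigma^2}{MH}.\tag{4}$$
Under Assumption 4.2, the second bound is at most $\Gamma^2$. Since $\mathbb EP_t=\alpha I$,
$$\mathbb E[\nu_t\mid\mathcal G_t]=0,\qquad\mathbb E\|u_t\|^2=\alpha\,\mathbb E\|p_t\|^2,\qquad\mathbb E\|\nu_t\|^2\le\frac{\mathbb E\|p_t\|^2}{\alpha}=\frac{\mathbb E\|u_t\|^2}{\alpha^2}.\tag{5}$$
In the settings of our theorems, all iterates are square integrable by induction.

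**Lemma A.3 (Energy identity).** *For every $t\ge1$,*
$$v_{t+1}=\beta(v_t-\eta_tg_t),\qquad y_t=\hat y_t+2\beta\nu_{t-1}.\tag{6}$$
*Let $c\in\mathbb R^d$, with $c=0$ if $\beta<1$, and put $\Phi_t=\|v_t-c\|^2+\|e_t\|^2$. Then*
$$2\eta_t\langle g_t,\hat y_t-c\rangle=\Phi_t-\beta^{-2}\Phi_{t+1}+2\eta_t^2\|g_t\|^2-\|u_t\|^2.\tag{7}$$

*Proof.* Subtracting the updates of $w$ and $e$ gives $v_{t+1}=\beta(w_t-p_t)=\beta(v_t-\eta_tg_t)$. We have $y_1=\hat y_1$, and
$$y_{t+1}-\hat y_{t+1}=2\beta\Big(p_t-u_t-\frac{1-\alpha}{\alpha}u_t\Big)=2\beta\nu_t .$$
This proves (6). Because $u_t\perp p_t-u_t$,
$$\beta^{-2}\Phi_{t+1}=\|v_t-c-\eta_tg_t\|^2+\|e_t+\eta_tg_t\|^2-\|u_t\|^2 .$$
Expanding the two squares gives (7). ∎

**Lemma A.4 (Cost of estimating the reflection).** *Let $\varphi$ have average curvature at most $\bar L$. Put $\lambda_t=2/(t+1)$ in convex mode and $\lambda_t=1/2$ in nonconvex mode. For every $t\ge1$,*
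$$\mathbb E\langle\nabla\varphi(q_t),y_t-\hat y_t\rangle\le\frac{16\lambda_t\bar L}{\alpha^2}\,\mathbb E\|u_{t-1}\|^2 .$$

*Proof.* Both sides vanish for $t=1$. For $t\ge2$, step 4 of Algorithm 1 can be written as
$$y_t=\beta\big(w_{t-1}-(2-\alpha)p_{t-1}\big)+\beta(2-\alpha)\nu_{t-1}.$$
Condition on $\mathcal G_{t-1}$ and $s_t$, which are independent of $P_{t-1}$. Then $q_t=x+s\nu_{t-1}$ for fixed $x$ and $s\ge0$. Here $s\le4/(t+1)$ in convex mode and $s\le2s_t$ in nonconvex mode.

By (6) and Lemma A.2, the conditional expectation of the inner product is at most $8s\bar L\|p_{t-1}\|^2/\alpha$. Take expectations, using $\mathbb Es_t=1/2$, the independence of $s_t$ and $p_{t-1}$, and (5). ∎

## B Proofs of the main results

### B.1 Proofs of Theorems 4.4 and 4.7

*A common inequality.* Suppose $\varphi$ is convex with average curvature at most $\bar L$, and $\eta\le\alpha^2/(64\bar L)$. Put $A_t=t(t+1)/2$ and
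$$B_t=\varphi(x^\star)-\varphi(x_t)-\langle\nabla\varphi(x_t),x^\star-x_t\rangle\ge0 .$$
The outer step reads $A_tx_t=A_{t-1}x_{t-1}+ty_t$. Convexity therefore gives the primal-averaging inequality of [15, 3]:
$$\begin{aligned}
A_t\varphi(x_t)-A_{t-1}\varphi(x_{t-1})-t\varphi(x^\star)&\le\big\langle\nabla\varphi(x_t),A_{t-1}(x_t-x_{t-1})+t(x_t-x^\star)\big\rangle-tB_t\\
&=t\langle\nabla\varphi(x_t),y_t-x^\star\rangle-tB_t .
\end{aligned}\tag{8}$$

Split $y_t-x^\star=(\hat y_t-x^\star)+(y_t-\hat y_t)$. For the first part, use (4) and sum (7) with $c=x^\star$. Since $\Phi_1\le D^2$,
$$\sum_{t=1}^Tt\,\mathbb E\langle\nabla\varphi(x_t),\hat y_t-x^\star\rangle\le\frac{D^2}{2\eta}+\eta\sum_{t=1}^Tt^2\,\mathbb E\|g_t\|^2-\frac1{2\eta}\sum_{t=1}^T\mathbb E\|u_t\|^2 .$$
For the second part, Lemma A.4 and $t\lambda_t\le2$ give
$$\sum_{t=1}^Tt\,\mathbb E\langle\nabla\varphi(x_t),y_t-\hat y_t\rangle\le\frac{32\bar L}{\alpha^2}\sum_{t=1}^T\mathbb E\|u_t\|^2\le\frac1{2\eta}\sum_{t=1}^T\mathbb E\|u_t\|^2 .$$
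The message energies cancel. Summing (8) yields
$$A_T\,\mathbb E[\varphi(x_T)-\varphi(x^\star)]\le\frac{D^2}{2\eta}+\sum_{t=1}^T\mathbb E\big[\eta t^2\|g_t\|^2-tB_t\big].\tag{9}$$
We will use $A_T\ge T^2/2$ and $\sum_{t\le T}t^2\le TA_T$.

*Proof of Theorem 4.4.* Lemma A.1 gives $\bar L=2G/r=\alpha GT/(6D)$. Hence
$$\frac{\alpha^2}{64\bar L}=\frac{3\alpha D}{32GT}\ge\frac{\alpha D}{11GT}\ge\eta,$$
and (9) applies. Drop $B_t$, and use $\mathbb E\|g_t\|^2\le\Gamma^2$ and $F\le\varphi\le F+Gr$:
$$\mathbb EF(x_T)-F(x^\star)\le\frac{D^2}{\eta T^2}+\eta T\Gamma^2+Gr\le\frac{2\Gamma D}{\sqrt T}+\frac{(11+12)GD}{\alpha T}.$$
Finally, $\Gamma\le G+\sigma/\sqrt{MH}$. ∎

*Proof of Theorem 4.7.* Here $\varphi=F$. Convexity, $L$-smoothness and $\nabla F(x^\star)=0$ give $B_t\ge\|\nabla F(x_t)\|^2/(2L)$. Since $\eta t\le1/(2L)$, equation (4) bounds the $t$-th summand of (9) by $\eta t^2\sigma^2/(MH)$. Thus
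$$\mathbb EF(x_T)-F(x^\star)\le\frac{D^2}{\eta T^2}+\frac{\eta T\sigma^2}{MH}.$$
Bound $1/\eta$ by the sum of the reciprocals of its three defining terms, and bound $\eta$ by the first of them. ∎

### B.2 Proof of Proposition 4.6

The server now uses $u_t+\zeta_t$ in step 4. The rounding error $\zeta_t$ has mean zero given $\mathcal G_t$ and $P_t$, and $\|\zeta_t\|\le\varrho:=D/(dT^2)$. The proof of Theorem 4.4 changes in three places.

First, $v_{t+1}=v_t-\eta_tg_t-\zeta_t$. This adds at most $\varrho^2$ to the expectation of the right side of (7).

Second, $y_t-\hat y_t=2\nu_{t-1}-\frac{2(1-\alpha)}{\alpha}\zeta_{t-1}$. Since $\|\nabla\varphi\|\le G$, the new term adds at most $2tG\varrho/\alpha$ to (8).

Third, $x_t$ lies within $2\lambda_t\varrho/\alpha$ of the point $x+s\nu_{t-1}$ used in Lemma A.4. The gradient of $\varphi$ is $d\bar L$-Lipschitz, so this adds at most $8d\bar L\varrho\,\mathbb E\|\nu_{t-1}\|/\alpha$ to the expectation of (8). The bound $\|p_t\|\le\sum_{i\le t}\eta i\|g_i\|$ and (5) give $\mathbb E\|\nu_{t-1}\|\le\eta\Gamma A_T/\sqrt\alpha$.

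Sum these contributions and divide by $A_T$. Using $\eta\bar L\le\alpha^2/64$, the additional error is at most
$$\frac{\varrho^2}{\eta T}+\frac{2G\varrho}{\alpha}+\frac{8d\bar L\eta\Gamma T\varrho}{\alpha^{3/2}}\le\frac{D^2}{\eta T^2}+\frac{2GD}{\alpha T}+\frac{\Gamma D}{8T}\le\frac{9\Gamma D}{8\sqrt T}+\frac{13GD}{\alpha T}.$$
This is less than the original bound.

For the bit count, $\|p_t^{(m)}\|\le\eta A_TG_\infty\le D\sqrt T\,G_\infty/G$. Each value is therefore an integer multiple of $D/(dT)^2$, with an integer of size $O(d^2T^{5/2}G_\infty/G)$. The server broadcasts sums of $M$ such integers. ∎

### B.3 Proof of Theorem 4.9

*The instance.* Take $J$ disjoint blocks of $d'=\lfloor d/J\rfloor$ coordinates. Let $h_j$ be supported on block $j$, with independent uniform entries $\pm1/\sqrt{d'}$. These vectors are independent and orthonormal. Put $\gamma=D/(8J^{3/2})$ and, for $1\le i\le J$,
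$$F^{[i]}(x)=\frac G2\max\Big\{2\|x\|-2D,\ \max_{j\le i}\big(\langle h_j,x\rangle-j\gamma\big)\Big\},\qquad F=F^{[J]}.$$

The function $F$ is convex and $G$-Lipschitz. It is negative at $0$ and nonnegative for $\|x\|\ge D$, so it has a minimizer of norm at most $D$. Evaluating it at $-\frac{D}{2\sqrt J}\sum_jh_j$ gives
$$\min F\le-\frac{GD}{4\sqrt J}.\tag{10}$$

Let $\pi=G^2/(G^2+\sigma^2)$, $\xi\sim\mathrm{Bernoulli}(\pi)$ and $f(x;\xi)=\xi F(x)/\pi$. The oracle returns $\xi/\pi$ times the gradient of the first term that attains the maximum, including the factor $G/2$. It is unbiased, and its variance is at most $G^2(1-\pi)/\pi=\sigma^2$. Call an oracle call *successful* if $\xi=1$.

*Levels.* Fix the seed. One call *precedes* another if its answer is available when the other is made. All calls precede the output. The *level* of a call, or of the output, is the length of the longest chain of successful calls that precede it.

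The schedule cuts time into at most $R+1$ intervals, and within one interval a chain stays with one worker. Hence the level of the output satisfies $\ell^\star\le\sum_i\max_mS_{i,m}$, where $S_{i,m}$ counts the successes of worker $m$ in interval $i$. If that interval has length $N_i$, then $\mathbb E2^{\max_mS_{i,m}}\le M(1+\pi)^{N_i}$. Independence across intervals and Markov's inequality give
$$\Pr(\ell^\star\ge J)\le2^{-J}M^{R+1}e^{\pi N}\le\tfrac14 .$$

*A surrogate run.* Condition on all the variables $\xi$, with $\ell^\star<J$. In the surrogate run, answer each successful call of level $\ell$ using $F^{[\ell+1]}$ in place of $F$. A successful call that precedes a call of level $\ell$ has level at most $\ell-1$. By induction on time, a surrogate query or output of level $\ell$ depends only on $h_1,\dots,h_\ell$.

For such a point $x$ and any $j>\ell$, Hoeffding's inequality gives
$$\Pr\big(\|x\|<2D,\ |\langle h_j,x\rangle|\ge\gamma/2\big)\le2\exp\Big(-\frac{d'}{2048J^3}\Big)\le\frac1{8MNJ}.$$
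There are at most $(MN+1)J$ pairs $(x,j)$. So with probability at least $3/4$, none of these events occurs. Assume this from now on.

Consider a surrogate query $x$ of level $\ell$. If $\|x\|\ge2D$, the norm term strictly exceeds every affine term. If $\|x\|<2D$, then for $j\ge\ell+2$,
$$\langle h_j,x\rangle-j\gamma<-\big(\ell+\tfrac32\big)\gamma<\langle h_{\ell+1},x\rangle-(\ell+1)\gamma .$$
In both cases the true and surrogate answers agree. By induction, the two runs coincide.

*The output.* Its level is below $J$. Therefore either $\|\hat x\|\ge2D$ or $\langle h_J,\hat x\rangle>-\gamma/2$. In both cases $F(\hat x)\ge-GJ\gamma=-GD/(8\sqrt J)$.

By (10), the excess risk is at least $GD/(8\sqrt J)$ with probability at least $9/16$. It is always nonnegative, which proves the theorem. ∎

### B.4 Proof of Corollary 4.10

For (i), choose
$$H=\max\Big\{1,\Big\lceil\frac{\sigma^2}{MG^2}\Big\rceil\Big\},\qquad T=\lceil32Q^2\rceil,\qquad k=\Big\lceil\frac{46dQ}{T}\Big\rceil\le d .$$
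Then $\Gamma^2\le2G^2$. Appendix B.1 bounds the error by $2\Gamma D/\sqrt T+23GD/(\alpha T)$, and each term is at most $\epsilon/2$. The costs follow from $H\le1+\sigma^2/(MG^2)$, $T\le33Q^2$ and $kT\le46dQ+T$.

For (ii), translate so that $x_0=0$, and suppose that $(R+1)\log_2M<Q^2/1000$. Since $Q\ge40$,
$$J<\frac{Q^2}{500}+3\le\frac{Q^2}{256}.$$
The dimension condition of Theorem 4.9 then holds. That theorem gives a problem with expected excess risk at least $GD/(16\sqrt J)>\epsilon$, a contradiction. ∎

### B.5 Proof of Theorem 4.12

By Lemma A.1, $\varphi=F_r$ has average curvature at most $\bar L=4G/\delta$, and $\varphi(x_0)-\inf\varphi\le\Delta$. The choice of $n$ gives
$$\alpha n\ge12,\qquad\eta\le\frac{\alpha^2\delta}{144G}\le\frac{\alpha^2}{32\bar L}.$$

*Energy bound.* Since $q_t$ is uniform on the segment from $x_{t-1}$ to $x_t$, equation (4) and Lemma A.4 give
$$\mathbb E[\varphi(x_t)-\varphi(x_{t-1})]=\mathbb E\langle\nabla\varphi(q_t),y_t\rangle\le\mathbb E\langle g_t,\hat y_t\rangle+\frac1{4\eta}\mathbb E\|u_{t-1}\|^2 .$$
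Multiply by $2\eta$, insert (7) with $c=0$, and sum over $t$. Using $\Phi_1=0$ and $\beta^{-2}-1\ge2/n$, we obtain
$$\frac2n\sum_{t=1}^{T+1}\mathbb E\Phi_t+\frac12\sum_{t=1}^T\mathbb E\|u_t\|^2\le2T\mathcal E,\qquad\mathcal E:=\frac{\eta\Delta}{T}+\eta^2\Gamma^2 .$$
By the choices of $T$ and $n$, each term of $\mathcal E$ is at most $\eta^2\epsilon^2n/648$. Hence
$$\sqrt{\mathcal E}\le\eta\epsilon\sqrt n/18 .\tag{11}$$

Because $\Delta\ge G\delta/2$, we have $T\ge2n$. The index $j$ thus takes at least $T/2$ values, and
$$\mathbb E\Phi_{j+i}\le2n\mathcal E\quad(1\le i\le n+1),\qquad\mathbb E\|u_{j+i}\|^2\le8\mathcal E\quad(0\le i\le n-1).\tag{12}$$
Let $W=\{j+1,\dots,j+n\}$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*The mean gradient over $W$ is small.* By (6), $\eta g_t=v_t-(1+1/n)v_{t+1}$. Therefore
$$\eta\sum_{t\in W}g_t=v_{j+1}-v_{j+n+1}-\frac1n\sum_{t\in W}v_{t+1},$$
which has $L^2$ norm at most $3\sqrt{2n\mathcal E}$ by (12). Given $j$, the differences $g_t-\nabla\varphi(q_t)$ are martingale differences with second moments at most $\Gamma^2\le\mathcal E/\eta^2$. With (11), this gives
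$$\Big\|\frac1n\sum_{t\in W}\nabla\varphi(q_t)\Big\|_{L^2}\le\frac{3\sqrt2+1}{\eta}\sqrt{\frac{\mathcal E}{n}}\le\frac\epsilon3 .\tag{13}$$

*The iterates in $W$ stay close.* By (6),
$$\max_{t\in W}\|x_t-x_j\|\le\sum_{t\in W}\|\hat y_t\|+2\max_{t\in W}\Big\|\sum_{i=j}^{t-1}\nu_i\Big\| .$$
Since $\|\hat y_t\|^2\le2\Phi_t$, the first term has $L^2$ norm at most $2n^{3/2}\sqrt{\mathcal E}$. For the second term, apply Doob's inequality conditionally on $j$, and then (5) and (12). Its $L^2$ norm is at most $4\sqrt{8n\mathcal E}/\alpha\le n^{3/2}\sqrt{\mathcal E}$, because $\alpha n\ge12$. By (11),
$$\Big\|\max_{t\in W}\|x_t-x_j\|\Big\|_{L^2}\le3n^{3/2}\sqrt{\mathcal E}\le\frac{\eta\epsilon n^2}{6}=\frac\delta6 .\tag{14}$$

*Stationarity.* Apply Markov's inequality to the squares in (13) and (14). With probability at least $7/9$, the mean gradient over $W$ has norm at most $\epsilon$, and every $x_t$ with $t\in W$ lies within $\delta/2$ of $x_j$.

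On this event, each $q_t$ with $t\in W$ also lies within $\delta/2$ of $x_j$. The vector $\nabla\varphi(q_t)$ averages gradients of $F$ at points within $\delta/2$ of $q_t$, so it belongs to $\partial_\delta F(x_j)$. This set is convex, so it contains the mean over $W$. Hence $x_j$ is $(\delta,\epsilon)$-stationary. ∎
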